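# Least variance of infinite server queues with semi-Markov modulated service times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary infinite server queue, or Incurred But Not Reported (IBNR) claim count, with renewal arrivals of rate $\lambda$. Each service time depends on the states of a finite Markov chain just before and just after the arrival. We fix the marginal service distribution $G$ and ask how far the choice of the chain can reduce the variance. Interarrival and service times are assumed to have finite second moments. The variance is the sum of a term that the chain cannot affect and an excess, which is linear in $\lambda$ for independent service times. We prove that the least excess is
$$\Big(c_*\,\sigma^{2/3}\int g^{2/3}+o(1)\Big)\lambda^{1/3},\qquad\lambda\to\infty,$$
where $\sigma>0$ is the coefficient of variation of the interarrival times and $g$ is the density of the absolutely continuous part of $G$. The universal constant $c_*\in[0.118,0.158]$ is the minimal energy of point sources for the heat equation. For deterministic interarrival times the least excess is at most $16$. Finally, if $\sigma>0$ and $G$ has a density bounded above and away from zero on an interval carrying it, the least excess with $\kappa$ states has order $\lambda/\kappa+\lambda^{1/3}$, for every fixed discount rate.

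## 1. Introduction

The number of busy servers in an infinite server queue and the number of IBNR claims of an insurer are the same random variable, with reporting delays in the role of service times. Its mean depends only on the arrival rate and the mean service time. Its variance, which determines the safety margin in staffing or reserving, also depends on how successive service times are related.

Rabehasaina and Woo [RW18, Section 6] propose a flexible model of this dependence. A finite Markov chain makes one transition at each arrival of a renewal process, and the transition selects the service distribution. They compute transforms and the first two moments of the discounted process for a given chain. Here we treat the chain as the unknown. *If the arrival process and the marginal service distribution are prescribed, how small can the variance be made, and how many states does this take?*

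The closest earlier work is that of Pang and Whitt [PW12, PW13]. For a fixed weakly dependent service sequence, they express the heavy traffic variance, which is of order $\lambda$, as an arrival term plus a term involving the dependence. Central limit regimes for given Markov modulated queues are studied in [BDM14]. These results do not optimize over the dependence, and the least value of the dependence term turns out to lie below their scale. Aldous and Shepp [AS87] solve a related extremal problem for absorption times of finite chains. We know of no earlier result on the present question.

Assuming finite second moments, we show that the least excess variance is bounded for deterministic arrivals (Theorem 7). For every other renewal process we determine its sharp asymptotics on the scale $\lambda^{1/3}$ (Theorem 9). For random interarrival times and densities bounded above and below on an interval, an order of $\lambda^{2/3}$ states is necessary and sufficient to reach this scale, with or without discounting (Theorem 13). We determine $c_*$ numerically only within a factor $4/3$, and we do not obtain a sharp constant when the discount rate is positive.

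The exponent has a simple heuristic explanation. Divide the customers into $q$ classes by length of service, and admit the classes in rotation. Each class contributes a rounding error of variance about $1$. Its service times spread over about $\lambda/q$ interarrival times, during which the fluctuation of the arrivals contributes a further $\sigma^2\lambda/q^3$. The total $q+\sigma^2\lambda/q^2$ is least when $q\asymp\lambda^{1/3}$.

Several of our tools come from other fields. The form of Theorem 9 parallels Zador's quantization formula [Z82]. Hall's theorem [H52] is a standard way of constructing juggling patterns [P03]. Stratified sampling and positive kernels are classical in discrepancy theory [BC87, M94]. Lemma 10 is a parabolic analogue of the screening used for Coulomb and Riesz gases [PS17].

Section 2 describes the model, and Section 3 gives a spectral inequality and two constructions. Sections 4 and 5 treat deterministic and random interarrival times. Section 6 concerns discounted processes with a limited number of states.

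## 2. Model description

Interarrival times are iid and distributed as $\tau/\lambda$, where $\tau>0$, $\mathbb E\tau=1$ and $\sigma^2=\operatorname{Var}\tau<\infty$. The arrival process is stationary in time. Let $G$ be a distribution on $[0,\infty)$ with finite second moment, and let $g$ be the density of its absolutely continuous part. By Hölder's inequality, $\int g^{2/3}<\infty$.

A *modulation* consists of a stationary, irreducible, aperiodic finite Markov chain $(Y_n)_{n\in\mathbb Z}$, independent of the arrivals, and of distributions $G_{ij}$. Given the chain, the service times $L_n$ are independent with laws $G_{Y_{n-1}Y_n}$. We require that $L_n$ have marginal law $G$. Reversing a modulation gives another one with the same states, so we may number the customers backwards from the time of observation.

We measure time in units of $1/\lambda$. Put $X_n=\lambda L_n$, with law $G_\lambda$. Let $(S_n)_{n\in\mathbb Z}$, with $S_0<0\le S_1$, be a stationary renewal process with increments distributed as $\tau$. Thus $S_n$ is the time since the $n$th most recent arrival. For a discount rate $\alpha\ge0$ and $\beta=\alpha/\lambda$, the stationary version of the process of [RW18] is
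$$\tilde Z=\sum_{n\ge1}e^{-\beta(X_n-S_n)}\mathbf 1_{[X_n>S_n]}.$$
For $\alpha=0$ this is the queue length. We have
$$\operatorname{Var}\tilde Z=\operatorname{Var}\mathbb E(\tilde Z\mid S)+\mathcal E_\alpha,\qquad \mathcal E_\alpha:=\mathbb E\operatorname{Var}(\tilde Z\mid S).$$
The first term depends on the service times only through $G$. We call $\mathcal E_\alpha$ the *excess*. For iid service times, $\mathcal E_0=\lambda\int G(1-G)$.

Let $\mathcal E^*_\alpha(\lambda,\kappa)$ be the infimum of the excess over modulations with at most $\kappa$ states, and put
$$\mathcal E^*(\lambda)=\inf_\kappa\mathcal E^*_0(\lambda,\kappa).$$

**Notation.** Let $N(x)=\#\{n\ge1:S_n<x\}$. We use the standard facts that $\mathbb EN(x)=x$, that $\operatorname{Var}N(x)=\sigma^2x+o(x)$, and that $N$ satisfies the functional central limit theorem. The *cell* of a law $F$ over $(v,v']$ is the law of $F^{-1}(U)$ with $U$ uniform on $(v,v']$. Its *mass* is $v'-v$, and its *length* is that of the smallest interval carrying it. Constants $C$ may depend on $G$, $\alpha$ and the law of $\tau$. We put
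$$\nu_n=\delta_{X_n}-G_\lambda,\qquad f_n(s)=\mathbf 1_{[s\ge0]}\int_{(s,\infty)}e^{-\beta(x-s)}\nu_n(dx),\qquad w_n=\int e^{-\beta x}\nu_n(dx).$$
Then $\mathcal E_\alpha=\mathbb E(\sum_nf_n(S_n))^2$, and in the sense of distributions
$$-f_n'=\nu_n-w_n\delta_0-\beta f_n.\tag{1}$$

We close this section with a result of Hall [H52].

**Lemma 1.** *Integers $b_0,\dots,b_{M-1}$ whose sum is divisible by $M$ can be reordered so that the numbers $b_i-i$ are distinct modulo $M$.*

## 3. General results

### 3.1. Reduction to stationary sequences

The excess is defined for every stationary sequence $(L_n)$ with marginal $G$ that is independent of the arrivals.

**Lemma 2.** *Among such sequences, $\mathcal E_\alpha$ is finite, affine in the law, and continuous under convergence of finite dimensional distributions. Its infimum for $\alpha=0$ equals $\mathcal E^*(\lambda)$.*

*Proof.* For $n\le n'$ we have $\mathbb E|f_n(S_n)f_{n'}(S_{n'})|\le2\,\mathbb P(X_1>S_{n'})$. These bounds are summable over $1\le n\le n'$, because $\mathbb EN(X_1)^2<\infty$. Each term of the expansion of $\mathcal E_\alpha$ is affine. It is also continuous, since almost surely no $S_n$ is an atom of $G_\lambda$.

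To approximate a stationary sequence, partition $[0,\infty)$ into finitely many intervals. Record the word formed by the intervals containing $L_1,\dots,L_M$. Consider the chain that reads such a word letter by letter and then draws an independent new word, except that at each step it stays where it is with probability $\varepsilon$. At the letter $I$, draw a service time from $G(\cdot\mid I)$. This is a modulation with marginal $G$. It converges to the given sequence as $\varepsilon\to0$, $M\to\infty$ and the partition is refined. ∎

### 3.2. A spectral inequality

Suppose $\sigma>0$ and put $r=(\sigma^2\lambda)^{1/3}$. For $K\in\mathbb N$, let $\varrho$ be the image of the signed measure $\sum_{n=1}^K\delta_n\otimes(-f_n')$ under
$$(n,x)\longmapsto\big((x-n)/r,\ rx/\lambda\big).\tag{2}$$
Write $\hat\varrho(\xi,\zeta)=\int e^{i(\xi z_1+\zeta z_2)}\varrho(dz)$.

**Proposition 3.** *There are $\Lambda_\lambda\to\infty$ and $\varepsilon_\lambda\to0$ such that, for large $\lambda$, every stationary sequence and all sufficiently large $K$,*
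$$\frac1{4\pi^2K}\,\mathbb E\iint_{|\xi|,|\zeta|\le\Lambda_\lambda}\frac{|\hat\varrho(\xi,\zeta)|^2}{\zeta^2+\xi^4/4}\,d\xi\,d\zeta\le(1+\varepsilon_\lambda)\frac{\mathcal E_\alpha}r+\frac1\lambda.\tag{3}$$

*Proof.* Let $T_n$ be the partial sums of iid copies of $\tau$, and put $\gamma_k=\mathbb E\int f_0(t)f_k(t+T_k)\,dt$. Since $\sum_n\mathbb P(S_n\in dt)=dt$, we have $\mathcal E_\alpha=\sum_{k\in\mathbb Z}\gamma_{|k|}$, and the series converges absolutely. Hence $D_K(t)=\sum_{n=1}^Kf_n(t+T_n)$ satisfies
$$K^{-1}\mathbb E\int D_K^2\longrightarrow\mathcal E_\alpha.$$

Let $\phi=\phi(\omega)=\mathbb Ee^{-i\omega\tau}$, so that $|\phi|<1$ almost everywhere. Plancherel's identity and the Poisson kernel representation of the powers of $\phi$ give
$$\mathbb E\int D_K^2=\frac1{4\pi^2}\,\mathbb E\int_{\mathbb R}\int_{-\pi}^{\pi}\Big|\sum_{n=1}^Ke^{-in\theta}\hat f_n(\omega)\Big|^2\frac{1-|\phi|^2}{|1-\phi e^{i\theta}|^2}\,d\theta\,d\omega.$$
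Substitute $\xi=r\theta$ and $\zeta=r^2(\omega-\theta)/\sigma^2$. Then $d\theta\,d\omega=d\xi\,d\zeta/\lambda$, and the sum has modulus $|\hat\varrho(\xi,\zeta)|/|\omega|$.

We have $\log\phi=-i\omega-\sigma^2\omega^2/2+o(\omega^2)$. Therefore, uniformly for bounded $(\xi,\zeta)$,
$$\frac{1-|\phi|^2}{\omega^2}\to\sigma^2,\qquad1-\phi e^{i\theta}=(1+o(1))\frac{\sigma^2}{r^2}\Big(i\zeta+\frac{\xi^2}2\Big).$$
The weight of $|\hat\varrho|^2$ is thus $(1+o(1))\,r/(\zeta^2+\xi^4/4)$. Let $\Lambda_\lambda$ grow slowly enough to preserve the uniformity, and discard the other frequencies. ∎

We always take $K\ge\lambda$. To localize (3), let $U$ be an independent uniform variable on $(0,1)$, and put $z_l=((\lambda l-KU)/r,\ rl)$. A change of variables gives, for every random function $\Phi\ge0$ independent of $U$,
$$\int_0^\infty\mathbb E\Phi(z_l)\,dl\le K^{-1}\mathbb E\int_{\mathbb R^2}\Phi.\tag{4}$$

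### 3.3. Two constructions

In this subsection $\alpha=0$. Let $q\ge1$ be an integer and let $c$ be uniform on $\{1,\dots,q\}$. For a stationary sequence $X$ independent of $(S,c)$, put
$$Z_q=\#\{k\ge0:X_k>S_{c+kq}\},\qquad e_q(X)=\mathbb E\operatorname{Var}(Z_q\mid S,c).$$
This is the excess of a queue that receives every $q$th arrival. Let $e_q^*(F)$ be the infimum of $e_q(X)$ over sequences with marginal $F$. Then $\mathcal E^*(\lambda)=e_1^*(G_\lambda)$. An iid sequence has $e_q=q^{-1}\int F(1-F)$. All laws below have finite second moment.

**Lemma 4.** *If $F=q^{-1}\sum_{j=1}^qF_j$, then $e_p^*(F)\le\sum_je_{pq}^*(F_j)+q/2$.*

*Proof.* Take independent stationary sequences $X^j$ with marginals $F_j$, and a uniform bijection $\varpi:\{1,\dots,q\}\to\{0,\dots,q-1\}$. Interleave them by setting $X_{\varpi(j)+kq}=X^j_k$. The result is stationary with marginal $F$.

Given $(S,c,\varpi)$, the $q$ contributions to $Z_p$ are independent. Their expected conditional variances are $e_{pq}(X^j)$. It remains to bound the variance, given $(S,c)$, of $\sum_ja_{j,\varpi(j)}$, where $a_{ji}$ is $\sum_{k\ge0}(1-F_j)(S_{c+(i+kq)p})$ centred by its average over $i$.

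By monotonicity, $a_{j0}\ge\dots\ge a_{j,q-1}\ge a_{j0}-1$. Each summand therefore has variance at most $1/4$. For $j\ne j'$ the covariance is
$$-\frac1{q(q-1)}\sum_ia_{ji}a_{j'i}\le\frac1{4(q-1)}.$$
The total is at most $q/2$. ∎

**Lemma 5.** *Let $F$ have mean $m$ and be carried by an interval $I\subset[0,\infty)$. Put $\Omega=\sup_{x\in I}|N(x)-N(m)-x+m|$.*

*(i) Any $x_0,\dots,x_{M-1}\in I$, with average $\bar x$, can be ordered so that every shift of their periodic extension satisfies*
$$|Z_q-N(m)/q|\le3+(\Omega+|\bar x-m|)/q.$$

*(ii) For each $\varepsilon>0$, some stationary sequence with marginal $F$ satisfies $\|Z_q-N(m)/q\|_2\le3+\varepsilon+\|\Omega\|_2/q$.*

*(iii) If $I$ has length $h$, then $\mathbb E\Omega^2\le C(1+h)$. In particular, $e_q^*(F)\le C(1+h/q^2)$.*

*Proof.* For a sequence of period $M$,
$$Z_q=\sum_{i=0}^{M-1}\Big(\Big\lfloor\frac{N(x_i)-c-iq}{Mq}\Big\rfloor+1\Big).\tag{5}$$
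Let $b_i=\lfloor x_i/q\rfloor$. Increase one $b_i$ by less than $M$ to obtain integers $b_i'$ whose average $b'$ is an integer. Then $|b'-\bar x/q|<1$. Order them by Lemma 1, whose conclusion is preserved by cyclic shifts. Hermite's identity $\sum_{i<M}\lfloor(z+i)/M\rfloor=\lfloor z\rfloor$ gives
$$\sum_i\Big(\Big\lfloor\frac{z+b_i'-i}M\Big\rfloor+1\Big)=\lfloor z\rfloor+b'+1,\qquad z\in\mathbb R.$$
Replacing the $b_i'$ by the $b_i$ lowers the left side by at most one.

For $z=(N(m)-m-c)/q$, the number $(N(x_i)-c)/q$ lies between $z+b_i-\Omega/q$ and $z+b_i+1+\Omega/q$. Hence
$$z+b'-1-\Omega/q\le Z_q\le z+b'+2+\Omega/q,$$
which proves (i). For (ii), draw the $x_i$ independently from $F$, order them, apply a uniform cyclic shift, and take $M$ large.

For (iii), by stationarity it suffices to bound
$$\sup_{0\le x\le h}|N(x)-x|\le1+\min(S_1,h)+\max_{k\le N(h)}|S_{k+1}-S_1-k|.$$
We have $\mathbb E\min(S_1,h)^2\le h\,\mathbb ES_1=h(1+\sigma^2)/2$. The stopping time $N(h)$ has mean $h$. By Doob's inequality and Wald's identity, the maximum has second moment at most $4\sigma^2h$. ∎

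**Corollary 6.** *If $F$ has length $h$, then*
$$e_p^*(F)\le C\big(1+(h/p^2)^{1/3}\big).\tag{6}$$
*If $F$ has second moment $s^2$, then*
$$e_p^*(F)\le C\big(\log(2+s)+(s/p^2)^{1/3}\big).\tag{7}$$

*Proof.* Split $F$ into $q$ cells of equal mass. Lemmas 4 and 5 give $e_p^*(F)\le C(q+h/(pq)^2)$. Optimizing over $q$ proves (6).

For (7), apply Lemma 4 repeatedly with $q=2$, splitting at the quantiles $1-2^{-k}$. The $k$th cell has spacing $2^kp$ and is carried by $[0,2^{k/2}s]$. By (6), it costs at most $C(1+2^{-k/2}(s/p^2)^{1/3})$. The cell remaining after $k$ steps has mean at most $2^{k/2}s$, so an iid sequence for it costs at most $2^{-k/2}s$. Stop when this is below one. ∎

## 4. Least excess for deterministic interarrival times

**Theorem 7.** *If $\sigma=0$, then $\mathcal E^*(\lambda)\le16$ for every $\lambda$ and every $G$ with finite second moment.*

*Proof.* Here $\Omega\le1$, even for $I=[0,\infty)$. Apply Lemma 5(ii) with $q=1$, and then Lemma 2. ∎

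## 5. Least excess for random interarrival times

### 5.1. The constant and the main result

Let $\mathcal H=\partial_2-\frac12\partial_1^2$ be the heat operator in the plane. Consider $M\ge1$ points, with repetitions allowed, on a torus $\mathbb R/W\mathbb Z\times\mathbb R/H\mathbb Z$. Put $\rho=M/(WH)$, and let $u$ be the solution with mean zero of
$$\mathcal Hu=\sum_{i=1}^M\delta_{p_i}-\rho.$$
On a torus, $\|\cdot\|$ denotes the root mean square. We define
$$c_*=\inf\rho^{-2/3}\|u\|^2,\tag{8}$$
the infimum being over all tori and configurations. The ratio is invariant under $(z_1,z_2)\mapsto(az_1,a^2z_2)$.

Write the points as $(Wa_i,Hy_i)$, and call $P=\{(a_i,y_i)\}\subset(\mathbb R/\mathbb Z)^2$ a *pattern*. Put $s=H/W^2$ and $\hat P(k,j)=\sum_ie^{2\pi\mathrm i(ka_i+jy_i)}$. By Parseval's identity, the ratio in (8) equals $J(P,s)/(M^2s)^{1/3}$, where
$$J(P,s)=\sum_{(k,j)\ne(0,0)}\frac{s\,|\hat P(k,j)|^2}{4\pi^2j^2+4\pi^4s^2k^4}.\tag{9}$$
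Let $J_0(P,s)$ be the part of this sum with $k=0$.

**Proposition 8.** *We have $\frac34\,2^{-8/3}\le c_*\le2^{-8/3}$.*

*Proof.* Take $y_i=i/M$, independent uniform $a_i$, and $s=M/2$. As $M\to\infty$, we get $\mathbb EJ\sim(s+M)/12$. This gives the upper bound.

For the lower bound, let $\rho=1$ and $b>0$. The function $v=(\mathcal H+b)^{-1}\sum_i\delta_{p_i}$ has mean $1/b$. It is a sum of translates of the nonnegative kernel
$$\mathbf 1_{[z_2>0]}(2\pi z_2)^{-1/2}e^{-bz_2-z_1^2/(2z_2)},$$
whose square has integral $(8b)^{-1/2}$. Comparing Fourier coefficients and then dropping the cross terms,
$$\|u\|^2\ge\|v\|^2-b^{-2}\ge(8b)^{-1/2}-b^{-2}.$$
Take $b=2^{7/3}$. ∎

**Theorem 9.** *Suppose that $0<\sigma<\infty$ and that $G$ has finite second moment. Then*
$$\lim_{\lambda\to\infty}\lambda^{-1/3}\mathcal E^*(\lambda)=c_*\,\sigma^{2/3}\int_0^\infty g(l)^{2/3}\,dl.$$

### 5.2. The lower bound

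We first show that free boundary conditions do not lower the constant (8). Let $\Box_R=(0,R)\times(0,R^2)$. Let $\mathfrak m_R(\rho)$ be the infimum of $R^{-3}\int_{\Box_R}u^2$ over all $u$ such that $\mathcal Hu+\rho$ is a locally finite counting measure on $\Box_R$.

**Lemma 10.** *For $\rho>0$, we have $\liminf_{R\to\infty}\mathfrak m_R(\rho)\ge c_*\rho^{2/3}$.*

*Proof.* By scaling, assume $\rho=1$. Suppose that $\mathcal Hu=\mu-1$ on $\Box_R$, with $\mu$ a counting measure, and that $R^{-3}\int u^2\to\mathfrak m<\infty$ along a sequence $R\to\infty$. Testing against $\varphi(z_1/R,z_2/R^2)$ shows that $R^{-3}\mu$, rescaled to the open unit square, converges vaguely to Lebesgue measure.

*Step 1: periodization.* Fix a small $\delta>0$. Choose $\chi_0\in C_c^\infty(0,1)$ with $\chi_0\ge0$, whose translates by $(1-\delta)\mathbb Z$ sum to one. Then $\chi_0=1$ on $[\delta,1-\delta]$. For $\chi(z)=\chi_0(z_1/R)\chi_0(z_2/R^2)$,
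$$\mathcal H(\chi u)=\chi(\mu-1)+u\big(\partial_2\chi+\tfrac12\partial_1^2\chi\big)-\partial_1(u\,\partial_1\chi).$$
Periodize on the torus with sides $(1-\delta)R$ and $(1-\delta)R^2$. This gives
$$\mathcal Hv=\mu_1+\mu_2-1+a+\partial_1b,\qquad\|a\|=O(R^{-2}),\quad\|b\|=O(R^{-1}).$$
Here $v$ is the periodization of $\chi u$, and Jensen's inequality gives $\|v\|^2\le\mathfrak m/(1-\delta)^2+o(1)$. The counting measure $\mu_1$ is the restriction of $\mu$ to $[\delta R,(1-\delta)R]\times[\delta R^2,(1-\delta)R^2]$. The remainder $\mu_2$ is nonnegative, with mean density at most $3\delta+o(1)$.

*Step 2: the error terms.* Index the Fourier modes by $(k,j)\in\mathbb Z^2$. The symbol of $\mathcal H$ has size $R^{-2}(k^2+|j|)$. Let $a_0$ be the part of $a+\partial_1b$ with $k^2+|j|\le R$. It has $O(R^{3/2})$ modes and $\|a_0\|=O(R^{-3/2})$, so $\sup|a_0|=O(R^{-3/4})$. The remaining part equals $\mathcal Hv_1$, with $\|v_1\|=O(R^{-1/2})$.

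Choose $\varepsilon_R\ge\sup|a_0|$, tending to zero, so that the nonnegative measure $\vartheta=\mu_2+a_0+\varepsilon_R$ has integer mass. Then
$$\mathcal H(v-v_1)=\mu_1+\vartheta-(1+\varepsilon_R).$$

*Step 3: replacing $\vartheta$ by points.* Use the torus metric $d(z,z')=|z_1-z_1'|+|z_2-z_2'|^{1/2}$. There are $O(R^3T^3)$ nonzero frequencies with $|\xi|+|\zeta|^{1/2}\le T$. Summing over dyadic $T$ gives
$$\int|\mathcal H^{-1}(\delta_z-\delta_{z'})|^2\le C\sum_TT^{-1}\min\big(1,T^2d(z,z')^2\big)\le C\,d(z,z').$$

Tile the torus by $O(\delta R^3)$ rectangles with sides comparable to $\delta^{-1/3}$ and $\delta^{-2/3}$. List them so that consecutive rectangles touch. Following this list, cut $\vartheta$ into pieces of unit mass, splitting atoms when needed. There are $O(\delta R^3)$ pieces, and their diameters sum to $O(\delta^{2/3}R^3)$.

Sample one point from each piece, independently. The resulting counting measure $\vartheta'$ satisfies
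$$\mathbb E\|\mathcal H^{-1}(\vartheta'-\vartheta)\|^2\le C\delta^{2/3},$$
with $C$ absolute. Use a realization of $\mu_1+\vartheta'$ that meets this bound in (8). Letting $R\to\infty$ gives $\sqrt{c_*}\le\sqrt{\mathfrak m}/(1-\delta)+C\delta^{1/3}$. Now let $\delta\to0$. ∎

*Proof of the lower bound in Theorem 9.* For each $\lambda$, take any stationary sequence. Since $\alpha=0$, (1) gives $\varrho=\mu-\bar\mu$. Here $\mu$ is the counting measure of the images of the points $(n,X_n)$ under (2), and $\bar\mu=\mathbb E\mu$.

Fix a Schwartz probability density $\eta$ whose Fourier transform is supported in $[-1,1]^2$, and put $\eta_\lambda(z)=\Lambda_\lambda^2\eta(\Lambda_\lambda z)$. By (3), the equation $\mathcal Hu=\eta_\lambda*\varrho$ has a solution in $L^2(\mathbb R^2)$. By (4), this solution satisfies
$$\int_0^\infty\mathbb E\Big[R^{-3}\int_{z_l+\Box_R}u^2\Big]dl\le(1+o(1))\frac{\mathcal E_0}r+o(1).\tag{10}$$

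Fix $l>0$ such that $g(l)>0$ and
$$|G-g(l)\,\mathrm{Leb}|([l-s,l+s])=o(s),\qquad s\to0.\tag{11}$$
By Lebesgue's differentiation theorem, (11) holds for almost every $l$. Move the origin to $z_l$. For a test function $\varphi$,
$$\int\varphi\,d\bar\mu=\int G(dl')\sum_{n=1}^K\varphi\Big(\frac{\lambda(l'-l)+KU-n}r,\ r(l'-l)\Big).\tag{12}$$
If $\varphi\in C_c^\infty$, Riemann summation and (11) show that this tends to $g(l)\int\varphi$. Equations (11) and (12) also give
$$\mathbb E\int|\varphi|\,d(\mu+\bar\mu)\le C_l\sup_z(1+z_1^2)(1+z_2^2)|\varphi(z)|.$$
Convolution with $\eta_\lambda$ tends to the identity on the Schwartz space. Consequently, for every $\varphi\in C_c^\infty$,
$$\langle\mathcal Hu-\mu+g(l),\varphi\rangle\longrightarrow0\quad\text{in probability.}$$

Every subsequence has a further subsequence along which this holds almost surely for a countable dense family of $\varphi$. Fix such an outcome. Along any sequence on which $\int_{\Box_R}u^2$ is bounded, nonnegative test functions show that $\mu$ is locally bounded in $\Box_R$. Extract a weak limit of $u$ and a vague limit of $\mu$. The latter is a counting measure, and the limits satisfy $\mathcal Hu=\mu-g(l)$.

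By weak lower semicontinuity and Fatou's lemma, the expectation in (10) has lower limit at least $\mathfrak m_R(g(l))$. Apply Fatou's lemma in $l$, first as $\lambda\to\infty$ and then as $R\to\infty$. Lemma 10 yields $\liminf\mathcal E_0/r\ge c_*\int g^{2/3}$. ∎

### 5.3. The upper bound

**Proposition 11.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. Let $q\to\infty$, and let $F=F_q$ be carried by an interval $I\subset[0,\infty)$ of length $h$, where $h/q^2\to t<\infty$. If $t>0$, assume also that the total variation distance from $F$ to the uniform law on $I$ tends to zero. Then*
$$\limsup e_q^*(F)\le(c_*+\delta)(\sigma^2t)^{1/3}+C_\delta.$$

*Proof.* By (6), it suffices to treat large $t$.

*Step 1: a sequence built from a pattern.* Fix a pattern $\{(a_i,y_i)\}_{0\le i<M}$ and put $Q=2Mq$. Let $m$ be the mean of $F$. Let $h'$ be the largest multiple of $Q$ with $[m-h',m+h']\subset I$, so that $h'\sim h/2$. Choose real numbers $x_i^0$ with
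$$x_i^0\equiv2iq+Qa_i\pmod Q,\qquad|x_i^0-h'y_i|\le Q.$$
Let $V$ be uniform on $[0,h')$ and put $x_i=(x_i^0+V)\bmod h'$.

Form the sequence of period $2M$ with value $m+x_i$ at position $2i$ and value $m-x_i$ at position $1-2i$. Apply a uniform cyclic shift. The result is stationary, and its marginal $F^0$ is uniform on $[m-h',m+h']$. Its average over a period is exactly $m$.

The two values $m\pm x_i$ go to the customers whose indices are congruent modulo $Q$ to $c'+2iq$ and $c'+q-2iq$ respectively. Here $c'$ is uniform modulo $Q$. Put
$$B^\pm(y)=\pm\frac{N(m\pm h'y)-N(m)\mp h'y}Q,\qquad U^+=\frac{V+N(m)-c'}Q,\qquad U^-=\frac{V-N(m)+c'+q}Q.$$
Write $\tilde y_i=x_i/h'$ and $\psi(z)=\lfloor z\rfloor-z+\frac12$. Formula (5) gives $Z_q=Z^0+\Theta^+-\Theta^-$ almost surely, where
$$Z^0=\frac{N(m)-c}q+\frac12+M\int_0^1(B^+-B^-),$$
$$\Theta^\pm=\sum_iB^\pm(\tilde y_i)-M\int_0^1B^\pm+\sum_i\psi\big(U^\pm+a_i+B^\pm(\tilde y_i)\big).\tag{13}$$
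The variable $Z^0$ is a function of $(S,c)$.

Since $h'/Q\to\infty$, the variables $U^+\bmod1$, $U^-\bmod1$ and $V/h'$ converge jointly to independent uniform variables. They are asymptotically independent of $B^\pm$, which converge to independent Brownian motions with variance parameter
$$s=\sigma^2t/(8M^2).\tag{14}$$
The linear terms in (13) have convergent second moments because $\operatorname{Var}N(x)=\sigma^2x+o(x)$. The other terms are bounded. In the limit, $\Theta^+$ and $\Theta^-$ are centred and independent given the limit of $V/h'$. Thus
$$\mathbb E(Z_q-Z^0)^2\longrightarrow2\Sigma,$$
where $\Sigma$ is the second moment of the limit of $\Theta^+$.

*Step 2: correcting the marginal.* Let $b$ be the minimum of $1$ and the density, with respect to $F^0$, of the absolutely continuous part of $F$. Accept the sequence with probability $\prod b(X_k)$, the product being over one period. The rejection probability $\varepsilon$ is at most $2M\int(1-b)\,dF^0$, which tends to zero.

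The accepted part contributes to the marginal a measure that is bounded by $F$ and has barycentre $m$. The rest of $F$ is therefore $\varepsilon F'$, where $F'$ is a law on $I$ with mean $m$. On rejection, use the sequence of Lemma 5(ii) for $F'$. For that sequence $\mathbb E(Z_q-Z^0)^2$ stays bounded, by Lemma 5(iii). The mixture is stationary with marginal exactly $F$. Hence $\limsup e_q^*(F)\le2\Sigma$.

*Step 3: stacking a pattern.* Fix a pattern $P_0$ with $M_0$ points, and fix $s_0>0$. Use the pattern with points $(a_i,(y_i+n)/K)$, $0\le n<K$, where now
$$K=\big\lceil(\sigma^2t/(8M_0^2s_0))^{1/3}\big\rceil.$$
By (14), $s/K\to s_0$ as $t\to\infty$.

The linear part of (13) and the part containing $\psi$ are uncorrelated in the limit, because $U^+$ is uniform. Let $\Phi$ be the periodic primitive with mean zero of $\sum_{P_0}\delta_{y_i}-M_0$. The linear part has second moment
$$s\iint_{[0,1]^2}(\Phi(y)-\Phi(y'))^2\,dy\,dy'=2KJ_0(P_0,s/K).$$
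By the Fourier series of $\psi$, the other part has second moment
$$\sum_{k\ne0}\frac1{4\pi^2k^2}\sum_{i,i'}e^{2\pi\mathrm ik(a_i-a_{i'})}\,\mathbb Ee^{-2\pi^2k^2s|\tilde y_i-\tilde y_{i'}|},$$
where the inner sum runs over the stacked pattern. It is $O(K)$ uniformly in $k$. Divide by $K$, let $K\to\infty$, and use
$$\sum_{n\in\mathbb Z}e^{-A|y+n|}=\sum_{j\in\mathbb Z}\frac{2A\,e^{2\pi\mathrm ijy}}{A^2+4\pi^2j^2},\qquad A=2\pi^2k^2s_0.$$
The limit is $(J-J_0)(P_0,s_0)$. Altogether,
$$\frac{2\Sigma}{(\sigma^2t)^{1/3}}\longrightarrow\frac{(J+J_0)(P_0,s_0)}{(M_0^2s_0)^{1/3}},\qquad t\to\infty.\tag{15}$$

*Step 4: removing $J_0$.* Replace $P_0$ by the sheared pattern with the $nM_0$ points
$$\Big(\frac{a_i+n'}n,\ y_i+\frac{a_i+n'}n\Big),\qquad0\le n'<n,$$
and replace $s_0$ by $s_0/n^2$. The denominator on the right of (15) is unchanged. The sum (9) becomes
$$\sum_{(k,j)\ne(0,0)}\frac{s_0|\hat P_0(k,j)|^2}{4\pi^2j^2+4\pi^4s_0^2(k-j/n)^4}.$$
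For $j\ne0$, the sum over $k$ is $O(|j|^{-3/2})$ uniformly in $n$. The whole sum therefore tends to $J(P_0,s_0)$ as $n\to\infty$. The new $J_0$ consists of the terms with $j=nk$, and is $O(n^{-2})$. So the right side of (15) can be made smaller than $c_*+\delta$. ∎

*Proof of the upper bound in Theorem 9.* Let $\Gamma$ be the quantile function of $G$. Fix an integer $p\ge2$ and $\varepsilon>0$. Choose a multiple $q$ of $p$ with $q\sim\varepsilon\lambda^{1/3}$.

Split $G_\lambda$ into $p$ cells of equal mass. The top cell has second moment at most $Cp\lambda^2$, and we bound its cost by (7). Split the other cells further into cells of mass $1/q$. Let $F_v$ be the one whose quantile interval contains $v$, and let $h_v$ be its length. Lemma 4 gives
$$\mathcal E^*(\lambda)\le Cp^{-1/2}\lambda^{1/3}+O(\log\lambda)+\frac q2+q\int_0^{1-1/p}e_q^*(F_v)\,dv.$$

For almost every $v$ we have $h_v/q^2\to\varepsilon^{-3}\Gamma'(v)$. By the differentiation theorem for measures, $\Gamma'(v)=0$ for almost every $v$ corresponding to the singular part of $G$. For almost every other $v$, the point $l=\Gamma(v)$ satisfies (11) and $\Gamma'(v)=1/g(l)$. In that case (11) gives the total variation hypothesis of Proposition 11.

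The functions $v\mapsto h_v/q^2$ are bounded in $L^1(0,1-1/p)$. By (6), the integrands are uniformly integrable. Proposition 11 now yields
$$\limsup_{\lambda\to\infty}\lambda^{-1/3}\mathcal E^*(\lambda)\le Cp^{-1/2}+\varepsilon\big(C_\delta+\tfrac12\big)+(c_*+\delta)\,\sigma^{2/3}\int_0^1\Gamma'(v)^{1/3}\,dv.$$
The last integral equals $\int g^{2/3}$. Let $\varepsilon\to0$, then $\delta\to0$ and $p\to\infty$. ∎

**Example 12.** Take Poisson arrivals and exponential service times with mean one. Independent service times give a queue length with variance $\lambda$. Here $\operatorname{Var}\mathbb E(\tilde Z\mid S)=\lambda/2$ and $\int g^{2/3}=3/2$. The infimum of the variance over all modulations is therefore
$$\frac\lambda2+\Big(\frac32c_*+o(1)\Big)\lambda^{1/3},\qquad0.177\le\frac32c_*\le0.237.$$

## 6. Application: discounted processes with a limited number of states

A chain with $\kappa$ states can use $\kappa^2$ service distributions, one for each transition. The next result shows that the excess nevertheless decreases only like $1/\kappa$, until $\kappa$ reaches the order $\lambda^{2/3}$.

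**Theorem 13.** *Suppose $0<\sigma<\infty$ and fix $\alpha\ge0$. Let $G$ have a density that vanishes outside a bounded interval $[l_0,l_1]$ and satisfies $0<g_-\le g\le g_+<\infty$ on it. Then there is a constant $C$ such that, for all sufficiently large $\lambda$ and all $\kappa\ge1$,*
$$C^{-1}\Big(\frac\lambda\kappa+\lambda^{1/3}\Big)\le\mathcal E^*_\alpha(\lambda,\kappa)\le C\Big(\frac\lambda\kappa+\lambda^{1/3}\Big).$$

*Proof. The lower bound of order $\lambda/\kappa$.* Given $S$, reveal $Y_0$ and then the pairs $(Y_n,L_n)$ in order. By the Markov property, the $n$th martingale increment of $\tilde Z$ is its $n$th summand plus a function of $Y_n$ plus a function of $Y_{n-1}$. Let $\mathcal V\subset L^2$ be the space of sums of a function of $Y_0$ and a function of $Y_1$. Its dimension is at most $2\kappa-1$.

The increments are orthogonal, and the times $S_n/\lambda$ have intensity $\lambda$. Hence
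$$\mathcal E_\alpha\ge\lambda\int_{l_0}^{l_1}\operatorname{dist}^2\big(e^{-\alpha(L_1-l)}\mathbf 1_{[L_1>l]},\mathcal V\big)\,dl\ge\frac{\lambda e^{-2\alpha l_1}}{g_+}\int_0^1\operatorname{dist}^2\big(\mathbf 1_{[G(L_1)>v]},e^{\alpha L_1}\mathcal V\big)\,dv.$$
The last integral is the squared Hilbert–Schmidt distance from the operator $\varphi\mapsto\int_0^{G(L_1)}\varphi$, defined on $L^2(0,1)$, to an operator of rank at most $2\kappa-1$. Since $G(L_1)$ is uniform, this operator has the singular values $1/(\pi(j-\frac12))$, $j\ge1$, of the Volterra operator. By the Eckart–Young theorem, the integral is at least
$$\sum_{j\ge2\kappa}\frac1{\pi^2(j-\frac12)^2}\ge\frac1{2\pi^2\kappa}.$$

*The lower bound of order $\lambda^{1/3}$.* Fix a Schwartz probability density $\eta$ with compactly supported Fourier transform, concentrated enough that $g_-\int\eta^2\ge4(g_++\alpha)^2$. By (3) and (4), every stationary sequence satisfies
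$$\int_{l_0}^{l_1}\mathbb E\,(\eta*\varrho)(z_l)^2\,dl\le C\mathcal E_\alpha/r+o(1).$$
Let $\mu$ be the counting measure of Section 5.2, and fix $l\in(l_0,l_1)$. Dropping the nonnegative cross terms gives
$$\mathbb E\,(\eta*\mu)(z_l)^2\ge\mathbb E\,(\eta^2*\mu)(z_l)\ge g_-\int\eta^2-o(1).$$

The difference $\varrho-\mu$ comes from the terms $G_\lambda$, $\beta f_n$ and $w_n\delta_0$ in (1). The first two have densities bounded by $g_+$ and $\alpha$ in the variable $x/\lambda$. The third is carried by the line $z_2=0$, at distance $rl$ from $z_l$, and has mass $O(r)$ per unit length. Riemann summation and the decay of $\eta$ give
$$|\eta*(\varrho-\mu)(z_l)|\le g_++\alpha+o(1).$$
Thus $\|(\eta*\varrho)(z_l)\|_2\ge g_++\alpha-o(1)$. Fatou's lemma gives $\mathcal E_\alpha\ge r/C$ for large $\lambda$.

*The upper bound for $\alpha=0$.* By monotonicity in $\kappa$, we may assume $\kappa\le\lambda^{2/3}$. Put
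$$q=\min(\kappa,\lceil\lambda/\kappa\rceil),\qquad M=\lfloor\kappa/q\rfloor.$$
Then $\kappa/2\le qM\le\kappa$, $M\le q$ and $q\le2\lambda/\kappa$.

Split $G_\lambda$ into $qM$ cells of equal mass, each of length $O(\lambda/\kappa)$. Group them into $q$ blocks of $M$ consecutive cells, each of length $O(\lambda/q)$. Within each block, order the cell means by Lemma 5(i) and apply a uniform cyclic shift. Visit the cells periodically in this order, drawing an independent service time at each visit. Interleave the $q$ resulting sequences as in Lemma 4.

If $M=1$, each sequence is iid and has $e_q=O(\lambda/q^2)$, where $q\ge\kappa/2$. If $M\ge2$, then $q\ge\lambda/\kappa\ge\lambda^{1/3}$, and every service time is within $O(q)$ of its cell mean. The count $Z_q$ is monotone in the numbers $N(X_k)$. The proof of Lemma 5(i) therefore applies with $\Omega+O(q)$ in place of $\Omega$, and gives $e_q\le C(1+\lambda/q^3)\le C$. In both cases, $\mathcal E_0\le C\lambda/\kappa$.

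*The upper bound for $\alpha>0$.* Use the same sequence. Write $f_n^0$ for the function $f_n$ with $\alpha=0$. Then
$$f_n(s)=f_n^0(s)-\int_0^\infty\beta e^{-\beta t}f_n^0(s+t)\,dt-w_ne^{\beta s}\mathbf 1_{[s<0]}.$$
Put $s=S_n$ and sum over $n\in\mathbb Z$. Stationarity and Minkowski's inequality give
$$\sqrt{\mathcal E_\alpha}\le2\sqrt{\mathcal E_0}+\int_0^\infty\beta e^{-\beta t}\Big\|\sum_{-t<S_n<0}w_n\Big\|_2\,dt.\tag{16}$$

To bound $w_1+\dots+w_n$, split each $w_k=e^{-\alpha L_k}-\mathbb Ee^{-\alpha L_k}$ into three parts.

* The deviations from the cell averages are $O(1/\kappa)$. They are independent and centred given the cells, so their sum has variance $O(n/\kappa^2)$.
* The deviations of the cell averages from the block averages are $O(1/q)$, and they sum to zero over each period of a block. Each block thus contributes $O(M/q)=O(1)$. These contributions are independent and centred given $\varpi$, so their sum has variance $O(q)$.
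* The centred block averages sum to zero over any $q$ consecutive indices. What remains is a sample without replacement of bounded numbers, with variance $O(q)$.

Hence $\operatorname{Var}(w_1+\dots+w_n)\le C(q+n/\kappa^2)$. Since $\mathbb EN(t)=t$ and $\beta=\alpha/\lambda$, (16) gives $\mathcal E_\alpha\le C\lambda/\kappa$.

*Reduction to $\kappa$ states.* The sequence we have constructed is a mixture of sequences that run through the $qM$ cells in a fixed cyclic order from a uniform starting point. Each of these has marginal $G$. By Lemma 2, one of them has excess no larger than that of the mixture. Give this cycle a small holding probability to make it aperiodic. The result is a modulation with at most $\kappa$ states and marginal $G$, and the continuity in Lemma 2 completes the proof. ∎
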